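\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ud}{\mathrm{d}}

\title{A short proof of two change of variable formulas\\ for Brownian motion under a bounded independent time-change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

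\begin{abstract}
Let $W$ be a Brownian motion and $\Lambda$ an independent, bounded, increasing and right-continuous process starting at zero. Di Nunno, Haferkorn, Khedher and Vanmaele expressed stochastic integrals w.r.t.\ $W_\Lambda$ as integrals w.r.t.\ $W$, when $\Lambda$ has finitely many jumps and the integrand is a square-integrable continuous functional of the past. We prove their formula directly from the It\^o isometry: both sides are continuous in the integrand for the same $L^2$-norm, and they agree on predictable rectangles. The proof allows infinitely many jumps and any predictable integrand that is square-integrable w.r.t.\ $\ud\Lambda\,\ud\PP$. Their converse formula, for $W$-integrable processes that are constant on the jump intervals of $\Lambda$, follows by substitution.
\end{abstract}

\section{Introduction}

A \emph{time-change} replaces calendar time by a random clock. In finance this clock measures trading activity, and its jumps stand for sudden bursts of trading. See, e.g., \cite{BNS15} for the models and \cite[Chapter X]{Jac79} for the general theory. Here we study the \emph{time-changed Brownian motion} $M_t=W_{\Lambda_t}$, $0\le t\le T$, where $\Lambda$ is bounded, increasing, right-continuous, starts at zero and is independent of $W$. To use Brownian calculus in a model driven by $M$, one needs the formula
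\begin{equation}\label{eq:intro}
\int_0^t\nu_s\,\ud M_s=\int_0^{\Lambda_t}\nu(\Gamma_r)\,\ud W_r\,,
\end{equation}
where $\Gamma$ is the generalised inverse of $\Lambda$.

\medskip
Time-changes of stochastic integrals were already studied in \cite{Kaz72}. The standard formulas \cite[Proposition 10.21]{Jac79} and \cite[Theorem 3.1]{Kob11} require the integrator to be constant on each interval $[\Lambda_{t-},\Lambda_t]$, which fails for $W$ as soon as $\Lambda$ jumps. For the quadratic variation in the absence of this condition, see the recent \cite[Proposition A.1]{VW26}. Kusuoka \cite[Lemma 2.2]{Kus10} obtained \eqref{eq:intro} for a deterministic time-change with finitely many jumps.

The closest work to ours is that of Di Nunno, Haferkorn, Khedher and Vanmaele \cite[Theorem 3.3]{DHKV24}, see also their earlier preprint \cite{DHKV19}. They treat a random independent $\Lambda$ with finitely many jumps and a square-integrable $\nu$ which is a Skorohod-continuous functional of the past of $(\Lambda,M)$. Working on a product space, they test both sides of \eqref{eq:intro} against product events, freeze the path of $\Lambda$ inside the stochastic integrals, apply Kusuoka's lemma to each path, and integrate over the paths again.

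\medskip
Our \emph{first contribution} is a short proof of that theorem. The idea is that, apart from the single point $r=\Lambda_a$,
\[
\Gamma_r>a\quad\text{if and only if}\quad r>\Lambda_a\,.
\]
Hence, if $\nu=\ind_B\ind_{(a,T]}$ for an event $B$ known at time $a$, both sides of \eqref{eq:intro} are equal to $\ind_B(M_t-M_{t\wedge a})$, whatever the jumps of $\Lambda$. The It\^o isometry extends the identity to all predictable $\nu$ with $\EE[\int_0^T\nu_s^2\,\ud\Lambda_s]<\infty$. We do not freeze paths, and we use neither the Skorohod topology nor any earlier time-change formula for stochastic integrals. As a result, the assumptions on the number of jumps and on the functional form of $\nu$ are not needed.

\medskip
Our \emph{second contribution} concerns the converse formula \cite[Theorem 3.4]{DHKV24}, which applies to $W$-integrable processes that are constant on the intervals $[\Lambda_{t-},\Lambda_t]$. Its original proof is a separate argument, which cuts the integral at the jump times and uses Jacod's formula between them. We deduce it from \eqref{eq:intro}, again for any number of jumps.

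\medskip
The two formulas and the filtrations in which they are set are taken from \cite{DHKV24}. The tools are classical. Checking an identity on elementary integrands and extending it by isometry is the method by which the stochastic integral is constructed, see, e.g., \cite{KW67,JS03}. The pathwise substitution rule that we use can be found in \cite[Chapter 0, \S4]{RY99} and \cite{FT12}. Our point is that these tools suffice when the clock jumps.

\medskip
The plan is the following. Section \ref{S2} sets up the filtrations and the generalised inverse. The two formulas are proved in Section \ref{S3} and the first is applied to wealth processes in Section \ref{S4}. The Appendix proves the standard facts on filtrations that we need, so that no result of \cite{DHKV24} is assumed.

\section{Framework, filtrations and the inverse of the time-change}\label{S2}

Let $T,R>0$. On a complete probability space $(\Omega,\F,\PP)$ we are given a Brownian motion $(W_r)_{0\le r\le R}$ and a process $(\Lambda_t)_{0\le t\le T}$ such that
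\begin{equation}\label{eq:standing}
\begin{gathered}
\Lambda\text{ is increasing and right-continuous},\qquad \Lambda_0=0,\qquad \Lambda_T\le R,\\
\Lambda\text{ is independent of }W.
\end{gathered}
\end{equation}
Increasing is meant in the weak sense. We put $M_t:=W_{\Lambda_t}$ and $\Lambda_{0-}:=0$. Integrals $\int_s^t$ are taken over $(s,t]$. For a process $X$, we write $(\F^X_t)$ for its natural filtration augmented by the $\PP$-null sets. The information of an observer of $M$ and $\Lambda$ is the filtration $\FF$ given by
\[
\F_t:=\bigcap_{s>t}\big(\F^M_s\vee\F^\Lambda_s\big),\quad t<T,\qquad \F_T:=\F^M_T\vee\F^\Lambda_T\,.
\]

\subsection{The enlarged filtration and stochastic integration}

\begin{definition}
The filtrations $\HH=(\Hh_r)_{0\le r\le R}$ and $\hat\HH=(\hat\Hh_t)_{0\le t\le T}$ are defined by
\[
\Hh_r:=\F^W_r\vee\F^\Lambda_T\,,\qquad \hat\Hh_t:=\Hh_{\Lambda_t}\,.
\]
\end{definition}

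Each $\Lambda_t$ is $\Hh_0$-measurable and is therefore an $\HH$-stopping time, so $\hat\HH$ is well defined. Note that $\hat\Hh_0=\Hh_0$. The next proposition is proved in the Appendix.

\begin{proposition}\label{prop:filtrations}
Under \eqref{eq:standing}, the following hold.
\begin{itemize}
\item[i)] $W$ is an $\HH$-Brownian motion.
\item[ii)] Every square-integrable $\HH$-martingale has a continuous version.
\item[iii)] $\HH$, $\hat\HH$ and $\FF$ are complete and right-continuous, and $\F_t\subseteq\hat\Hh_t$ for all $t$.
\item[iv)] $M$ and $M^2-\Lambda$ are martingales for both $\hat\HH$ and $\FF$.
\end{itemize}
\end{proposition}

We now recall what we use from integration theory. Let $\GG=(\G_t)$ be a complete right-continuous filtration on a compact time interval, say $[0,T]$. We call
\begin{equation}\label{eq:rectangles}
\{0\}\times B\quad(B\in\G_0)\qquad\text{and}\qquad (a,T]\times B\quad(0\le a<T,\ B\in\G_a)
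\end{equation}
the \emph{predictable rectangles}. They form a $\pi$-system generating the predictable sigma-algebra, and two of them partition $[0,T]\times\Omega$. By Dynkin's theorem, their indicators span a dense subspace of $L^2(\mu)$ for every finite measure $\mu$ on that sigma-algebra.

Let $N$ be a c\`adl\`ag square-integrable $\GG$-martingale with $N_0=0$. Let $C$ be an adapted, increasing, right-continuous process with $C_0=0$ such that $N^2-C$ is a martingale. We denote by $L(N,\GG)$ the set of real-valued $\GG$-predictable processes that are $N$-integrable. The following facts are standard, see \cite[Section I.4d and Lemma I.3.10]{JS03} and \cite[Chapter IV, in particular Theorem 32]{Pro05}.
\begin{itemize}
\item[\textbf{I.1}] (It\^o isometry.) If $H$ is predictable and $\EE[\int_0^TH_s^2\,\ud C_s]<\infty$, then $H\in L(N,\GG)$ and
\[
\EE\Big[\Big(\int_0^tH_s\,\ud N_s\Big)^2\Big]=\EE\Big[\int_0^tH_s^2\,\ud C_s\Big],\qquad 0\le t\le T.
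\]
\item[\textbf{I.2}] If $C$ and $H$ are predictable and $\int_0^TH_s^2\,\ud C_s<\infty$ a.s., then $H\in L(N,\GG)$. If $N$ is a Brownian motion and $C_s=s$, this finiteness is also necessary.
\item[\textbf{I.3}] (Dominated convergence.) If $H\in L(N,\GG)$, then $\int_0^\cdot H_s\ind_{\{|H_s|\le n\}}\,\ud N_s$ converges to $\int_0^\cdot H_s\,\ud N_s$ uniformly in probability as $n\to\infty$.
\end{itemize}
The isometry is usually written with $\langle N\rangle$ in place of $C$. The two versions are the same: since $C-\langle N\rangle$ is a martingale, the measures $\ud C\,\ud\PP$ and $\ud\langle N\rangle\,\ud\PP$ agree on the rectangles \eqref{eq:rectangles}, and hence on all predictable sets.

\subsection{The generalised inverse}

\begin{definition}
The \emph{generalised inverse} of $\Lambda$ is
\[
\Gamma_r:=\inf\{t\in[0,T]:\Lambda_t>r\}\wedge T,\qquad 0\le r\le R,
\]
with $\inf\emptyset=\infty$. A process indexed by $[0,R]$ is \emph{$\Lambda$-adapted} if its paths are constant on each interval $[\Lambda_{t-},\Lambda_t]$, $0\le t\le T$.
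\end{definition}

\begin{lemma}\label{lem:inverse}
For $0\le a<T$, $0\le t\le T$ and every Borel function $f\ge0$ on $[0,T]$, we have pathwise
\begin{gather}
(\Lambda_a,R]\subseteq\{r:\Gamma_r>a\}\subseteq[\Lambda_a,R]\,,\label{eq:key}\\
\int_0^{\Lambda_t}f(\Gamma_r)\,\ud r=\int_0^tf(s)\,\ud\Lambda_s\,.\label{eq:substitution}
\end{gather}
\end{lemma}

\begin{proof}
If $r>\Lambda_a$, right-continuity gives $b\in(a,T]$ with $\Lambda_b<r$, so $\Gamma_r\ge b>a$. If $r<\Lambda_a$, then $\Gamma_r\le a$. This proves \eqref{eq:key}. The two sides of \eqref{eq:substitution} integrate $f$ against two measures on $[0,T]$ of total mass $\Lambda_t$. By \eqref{eq:key}, both give mass $(\Lambda_t-\Lambda_a)^+$ to every interval $(a,T]$, so they coincide.
\end{proof}

\begin{lemma}\label{lem:predictable}
If $\nu$ is $\hat\HH$-predictable, and in particular if it is $\FF$-predictable, then $\nu\circ\Gamma$ is $\HH$-predictable.
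\end{lemma}

\begin{proof}
The claim is the measurability of the map $(r,\omega)\mapsto(\Gamma_r(\omega),\omega)$, so we may take for $\nu$ the indicator of a rectangle \eqref{eq:rectangles}. For $t\le T$, we have $\Gamma_r<t$ exactly when $r<\Lambda_q$ for some rational $q\in[0,t)$. Thus $\Gamma$ is $\B([0,R])\otimes\Hh_0$-measurable and hence $\HH$-predictable. This settles the rectangles $\{0\}\times B$.

For $(a,T]\times B$, let $K$ be a continuous version of $\EE[\ind_B\mid\Hh_r]$, $0\le r\le R$. As $B\in\Hh_{\Lambda_a}$, we have $K=\ind_B$ on $[\Lambda_a,R]$ outside a null set, on which we redefine $K\equiv\ind_B$. By \eqref{eq:key}, $\nu\circ\Gamma=K\ind_{\{\Gamma>a\}}$, which is a product of predictable processes.
\end{proof}

\section{The change of variable formulas}\label{S3}

We first pass from an integral w.r.t.\ $M$ to an integral w.r.t.\ $W$.

\begin{theorem}\label{thm:main}
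Assume \eqref{eq:standing} and let $\GG$ be either $\FF$ or $\hat\HH$. Let $\nu$ be a real-valued $\GG$-predictable process with
\begin{equation}\label{eq:L2}
\EE\Big[\int_0^T\nu_s^2\,\ud\Lambda_s\Big]<\infty\,.
\end{equation}
Then $\nu\in L(M,\GG)$, $\nu\circ\Gamma\in L(W,\HH)$ and, almost surely,
\begin{equation}\label{eq:main}
\int_0^t\nu_s\,\ud M_s=\int_0^{\Lambda_t}\nu(\Gamma_r)\,\ud W_r\qquad\text{for all }0\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
Since $M^2-\Lambda$ is a $\GG$-martingale, \textbf{I.1} gives $\nu\in L(M,\GG)$. The process $\nu\circ\Gamma$ is $\HH$-predictable by Lemma \ref{lem:predictable}. By \eqref{eq:substitution}, and because $\Gamma=T$ on $[\Lambda_T,R]$,
\[
\int_0^R\nu(\Gamma_r)^2\,\ud r=\int_0^T\nu_s^2\,\ud\Lambda_s+(R-\Lambda_T)\,\nu_T^2<\infty\quad\text{a.s.}
\]
Hence $\nu\circ\Gamma\in L(W,\HH)$.

Fix $t$, and denote the left- and right-hand sides of \eqref{eq:main} by $I(\nu)$ and $J(\nu)$. We apply the It\^o isometry to $M$ with integrand $\nu$, and to $W$ with integrand $\ind_{(0,\Lambda_t]}\,\nu\circ\Gamma$. Together with \eqref{eq:substitution}, this gives
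\[
\EE\big[I(\nu)^2\big]=\EE\Big[\int_0^t\nu_s^2\,\ud\Lambda_s\Big]=\EE\Big[\int_0^{\Lambda_t}\nu(\Gamma_r)^2\,\ud r\Big]=\EE\big[J(\nu)^2\big].
\]
So $I$ and $J$ are continuous linear maps from $L^2(\mu)$ to $L^2(\PP)$, where $\mu$ is the finite measure $\ud\Lambda\,\ud\PP$ on the $\GG$-predictable sigma-algebra. It is therefore enough to compare them on the indicators of the rectangles \eqref{eq:rectangles}.

The rectangles $\{0\}\times B$ are $\mu$-null. Let $\nu=\ind_B\ind_{(a,T]}$ with $B\in\G_a\subseteq\Hh_{\Lambda_a}$. By \eqref{eq:key}, $\nu\circ\Gamma$ equals the elementary integrand $\ind_B\ind_{(\Lambda_a,R]}$, except possibly at the single time $\Lambda_a$, which does not affect a Brownian integral. Thus
\[
J(\nu)=\ind_B\big(W_{\Lambda_t}-W_{\Lambda_t\wedge\Lambda_a}\big)=\ind_B\big(M_t-M_{t\wedge a}\big)=I(\nu).
\]
Hence \eqref{eq:main} holds a.s.\ for each $t$. Both sides are right-continuous in $t$, so it holds a.s.\ for all $t$ simultaneously.
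\end{proof}

The case $\GG=\FF$ contains \cite[Theorem 3.3]{DHKV24}. Indeed, the product space used there satisfies \eqref{eq:standing}, and the integrand there is assumed to belong to $L(M,\FF)$ and to satisfy \eqref{eq:L2}. The right-hand side of \eqref{eq:main} is written there as $\int_0^R\ind_{[0,\Lambda_t)}(r)\nu(\Gamma_r)\,\ud W_r$. This is the same integral, as the two predictable integrands differ at no more than two times.

\medskip
The converse formula is obtained by reading \eqref{eq:main} from right to left.

\begin{theorem}\label{thm:converse}
Assume \eqref{eq:standing} and let $\tilde\nu\in L(W,\HH)$ be $\Lambda$-adapted. Then $\tilde\nu\circ\Lambda\in L(M,\hat\HH)$ and, almost surely,
\begin{equation}\label{eq:converse}
\int_0^{\Lambda_t}\tilde\nu_r\,\ud W_r=\int_0^t\tilde\nu(\Lambda_s)\,\ud M_s\qquad\text{for all }0\le t\le T.
\end{equation}
\end{theorem}

\begin{proof}
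Put $\nu_s:=\tilde\nu(\Lambda_s)=\tilde\nu(\Lambda_{s-})$. If $K$ is continuous and $\HH$-adapted, then $s\mapsto K(\Lambda_{s-})$ is left-continuous and $\hat\HH$-adapted. Such processes $K$ generate the $\HH$-predictable sigma-algebra, so $\nu$ is $\hat\HH$-predictable.

Let $r\le\Lambda_T$. The second inclusion in \eqref{eq:key}, for all $a<\Gamma_r$, gives $\Lambda_{\Gamma_r-}\le r$. The first, with $a=\Gamma_r$, gives $r\le\Lambda_{\Gamma_r}$ if $\Gamma_r<T$, and this is trivial if $\Gamma_r=T$. Since $\tilde\nu$ is constant on $[\Lambda_{\Gamma_r-},\Lambda_{\Gamma_r}]$, we conclude that
\[
\nu\circ\Gamma=\tilde\nu\quad\text{on }[0,\Lambda_T].
\]
Now \eqref{eq:substitution} gives $\int_0^T\nu_s^2\,\ud\Lambda_s=\int_0^{\Lambda_T}\tilde\nu_r^2\,\ud r<\infty$ a.s. The process $\Lambda$ is $\B([0,T])\otimes\hat\Hh_0$-measurable, hence $\hat\HH$-predictable, so $\nu\in L(M,\hat\HH)$ by \textbf{I.2}. Theorem \ref{thm:main}, applied to the bounded process $\nu\ind_{\{|\nu|\le n\}}$, yields
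\[
\int_0^t\nu_s\ind_{\{|\nu_s|\le n\}}\,\ud M_s=\int_0^{\Lambda_t}\tilde\nu_r\ind_{\{|\tilde\nu_r|\le n\}}\,\ud W_r\,,\qquad 0\le t\le T.
\]
Letting $n\to\infty$ and using \textbf{I.3} on both sides, we obtain \eqref{eq:converse}.
\end{proof}

This is \cite[Theorem 3.4]{DHKV24} without the restriction to finitely many jumps. The proof also explains why only the converse formula needs $\Lambda$-adaptedness. A process $\nu\circ\Gamma$ is automatically constant inside each jump interval, so \eqref{eq:main} produces only Brownian integrands of that kind. For an example showing that the hypothesis cannot simply be omitted, see \cite[Example 2.5]{Kob11}.

\begin{remark}
Independence can be dispensed with in Theorem \ref{thm:main} if one changes the inverse. Let $W$ be a Brownian motion for an arbitrary complete right-continuous filtration $\HH$, and let $\Lambda$ be a family of $\HH$-stopping times satisfying the first line of \eqref{eq:standing}. Then Theorem \ref{thm:main} holds for $\GG=\hat\HH$, with $\Gamma$ replaced by
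\[
\Gamma^-_r:=\inf\{t\in[0,T]:\Lambda_t\ge r\}\wedge T.
\]
Indeed, $M$ and $M^2-\Lambda$ are $\hat\HH$-martingales by optional sampling. Moreover, $\{r:\Gamma_r^->a\}$ is exactly $(\Lambda_a,R]$ for $a<T$, so Lemma \ref{lem:inverse} remains true. The indicators of the rectangles, composed with $\Gamma^-$, are the predictable processes $\ind_B\ind_{\{0\}}$ and $\ind_B\ind_{(\Lambda_a,R]}$, so Lemma \ref{lem:predictable} is immediate. The proof of the theorem is then unchanged.
\end{remark}

\section{Application to wealth processes}\label{S4}

In \cite[Section 4]{DHKV24}, formula \eqref{eq:main} serves to rewrite the terminal wealth of a portfolio in the Brownian time scale before expected utility is maximised. We record this step under the present hypotheses. We do not revisit the optimisation itself.

\begin{proposition}
Assume \eqref{eq:standing}. Let $\theta$ and $\nu$ be $\FF$-predictable, let $\nu$ satisfy \eqref{eq:L2}, and suppose that $\int_0^T(1+|\nu_s|)|\theta_s|\,\ud\Lambda_s<\infty$ a.s. Consider the price process $S_t=S_0+M_t+\int_0^t\theta_s\,\ud\Lambda_s$, with $S_0$ constant. Then the gain of the strategy $\nu$ over $(t,T]$, $0\le t\le T$, is
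\[
\int_t^T\nu_s\,\ud S_s=\int_{\Lambda_t}^{\Lambda_T}\nu(\Gamma_r)\,\ud W_r+\int_{\Lambda_t}^{\Lambda_T}\nu(\Gamma_r)\theta(\Gamma_r)\,\ud r\quad\text{a.s.}
\]
\end{proposition}

\begin{proof}
Apply Theorem \ref{thm:main} to $\nu$, and \eqref{eq:substitution} to the positive and negative parts of $\nu\theta$. Then subtract the identities at time $t$ from those at time $T$.
\end{proof}

For instance, $\Lambda$ may be an independent gamma or inverse Gaussian subordinator capped at the level $R$. These clocks have infinitely many jumps.

\paragraph{Conclusion.}
For a time-change satisfying \eqref{eq:standing} and a predictable integrand satisfying \eqref{eq:L2}, the change of variable formula reduces to the inclusions \eqref{eq:key} and the It\^o isometry. The converse formula for $\Lambda$-adapted integrands is a consequence of it. Neither proof enumerates the jumps of $\Lambda$, which is why their number does not matter.

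\appendix
\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{prop:filtrations}.}
The arguments are the usual ones for a Brownian filtration, compare \cite[Chapter V, \S3]{RY99}.

\medskip\noindent
i) The sigma-algebras $\sigma(W_s-W_r,\ s\ge r)$, $\F^W_r$ and $\F^\Lambda_T$ are mutually independent. Hence the first is independent of $\Hh_r$.

\medskip\noindent
ii) Consider the complex-valued $\eta\in L^2(\Hh_R)$ for which $r\mapsto\EE[\eta\mid\Hh_r]$ has a continuous version. By Doob's maximal inequality, they form a closed subspace. This subspace contains $\eta=\zeta\exp(i\sum_{j=1}^kc_jW_{r_j})$ for bounded $\F^\Lambda_T$-measurable $\zeta$, real $c_j$ and $r_j\in[0,R]$, because i) gives
\[
\EE[\eta\mid\Hh_r]=\zeta\,\exp\Big(i\sum_jc_jW_{r_j\wedge r}\Big)\,\EE\Big[\exp\Big(i\sum_jc_j(W_{r_j}-W_{r_j\wedge r})\Big)\Big].
\]
These variables include the constants, are closed under products and conjugation, and generate $\Hh_R$. By the monotone class theorem their span is dense, so the subspace is all of $L^2(\Hh_R)$.

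\medskip\noindent
iii) All three filtrations contain the null sets, and $\FF$ is right-continuous by definition. Let $r<R$ and $B\in\bigcap_{s>r}\Hh_s$, and let $K$ be a continuous version of $s\mapsto\EE[\ind_B\mid\Hh_s]$. Then $K_s=\ind_B$ a.s.\ for each $s>r$, so $K_r=\ind_B$ a.s.\ and $B\in\Hh_r$. Thus $\HH$ is right-continuous. For $t<T$ we have $\Lambda_s\downarrow\Lambda_t$ as $s\downarrow t$, and therefore $\bigcap_{s>t}\Hh_{\Lambda_s}=\Hh_{\Lambda_t}$. So $\hat\HH$ is right-continuous too. Since $M$ and $\Lambda$ are $\hat\HH$-adapted, it follows that $\F_t\subseteq\hat\Hh_t$ for all $t\le T$.

\medskip\noindent
iv) Apply optional sampling to the $\HH$-martingales $W_r$ and $W_r^2-r$ at the bounded stopping times $\Lambda_t$. This shows that $M$ and $M^2-\Lambda$ are $\hat\HH$-martingales. Both are adapted to the smaller filtration $\FF$, so they are $\FF$-martingales by the tower property. \qed

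\end{document}
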